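# Non-Gaussian marginal posteriors and critical dimensions in mixed Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2023b) approximated the marginal posterior of a low dimensional target by a Gaussian mixture when the full effective dimension $d$ satisfies $d\ll n$. He asked whether this mixture can be non-Gaussian and multimodal for $n^{1/2}\ll d\ll n$. We answer the question for a scalar target and a posterior restricted to its usual concentration set. The basic assumption bounds the third derivative of the log-density along rays from the mode. For log-concave posteriors, four nested sets of conditions on the target score give the critical dimensions $n^{1/3}$, $n^{1/2}$, $n^{3/5}$ and $n^{2/3}$. Below the critical dimension, every marginal is nearly Gaussian. Above it, every log-concave law is a limit of rescaled marginals. If the log-density is only concave in the target, the last threshold drops to $n^{3/5}$ and every law is a limit, with any number of modes. The bound $n^{2/3}$ rests on the thin-shell theorem. The examples do not satisfy the stronger Fréchet condition on the full Hessian, which together with one-point orthogonality excludes non-Gaussian limits.

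*AMS 2010 Subject Classification:* Primary 62F15. Secondary 62E17, 52A23.

## 1 Introduction

Laplace approximation replaces a posterior with log-density $f$ by the Gaussian law that has the same mode and the same Hessian at the mode. Its range of validity is described by the *critical dimension*, a relation between the effective dimension $d$ of the parameter and the sample size $n$. Spokoiny (2023a) proved concentration for $d\ll n$ and Gaussian approximation for $d^3\ll n$. Apart from concavity, these results only need smoothness of $f$ along rays from the mode.

Often the parameter splits as $(x,a)$, and only the low dimensional target $x$ matters. Spokoiny (2023b) showed that the marginal posterior of $x$ is close to a Gaussian mixture for all $d\ll n$. Under further conditions and $d^2\ll n$, he reduced the mixture to one Gaussian on elliptic sets. His introduction asks whether a multimodal non-Gaussian approximation can occur for $n^{1/2}\ll d\ll n$. His Section B.2.1 also conjectures non-Gaussian behavior of the full posterior beyond $n^{1/3}$. We determine when the mixture is needed and which shapes it can take.

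### Motivation: a smooth likelihood and a rough nuisance prior

Let $f(x,a)=L(x,a)+\log\pi(a)$ with a regular log-likelihood $L$. A non-Gaussian prior $\pi$ can change the Hessian of $f$ substantially while changing its values only moderately. It does not affect the *target score* $\partial_xf$. It is therefore natural to assume little about $f$ and more about $\partial_xf$.

The known improvements of $d^3\ll n$ go another way. Katsevich (2025), Kasprzak et al. (2025), and Katsevich and Spokoiny (2025) reach $d^2\ll n$ by controlling the full Hessian in operator norm. Katsevich and Katsevich (2026) approach $d\ll n$ by corrections that use higher order smoothness. Tang and Reid (2021) study marginal approximations under bounds on third and fourth derivatives.

The lower bounds known to us concern a prescribed approximation; see Shun and McCullagh (1995) and Katsevich (2023). In the Poisson example of Panov and Spokoiny (2015), the marginal posterior moves away from the maximum likelihood estimator at $d\asymp n^{1/3}$. That is a failure of the center, and the standardized third derivative there is of order $\sqrt{d/n}$ rather than $n^{-1/2}$. Non-Gaussian marginals are known for priors of random dimension (Rivoirard and Rousseau, 2012) and for $d\asymp n$ (Sáenz and Sur, 2026).

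### Contribution of this paper

We consider a scalar target, a localized posterior, and $d\ll n$. The table gives the critical dimension for approximating the marginal by *some* Gaussian law. Each row includes the assumptions of the rows above it. Exact conditions are in Section 2.1.

| $k$ | Added assumption | $f$ concave | $f$ concave in $x$ |
|---|---|---|---|
| 1 | smoothness along rays and in $x$ | $n^{1/3}$ | $n^{1/3}$ |
| 2 | one-point orthogonality, radial bounds on $\nabla^2\partial_xf$ | $n^{1/2}$ | $n^{1/2}$ |
| 3 | operator norm bound on $\nabla^2\partial_xf$ | $n^{3/5}$ | $n^{3/5}$ |
| 4 | operator norm bound on $\nabla^3\partial_xf$ | $n^{2/3}$ | $n^{3/5}$ |

Below each threshold, all limit laws are Gaussian. Above it, they are exactly the log-concave laws when $f$ is concave, and all laws otherwise.

Sufficiency in rows 1 and 2 is essentially due to Spokoiny. The lower bounds and the upper bounds in rows 3 and 4 are the new results. Row 1 shows that the condition $d^3\ll n$ is sharp under radial smoothness, even for one coordinate and the best choice of mean and variance. Row 2 gives multimodal limits throughout $n^{1/2}\ll d\ll n$. Rows 3 and 4 locate two further transitions inside this range.

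The examples satisfy the assumptions of the mixture result, Theorem 2.5 of Spokoiny (2023b). The concave ones also fit its localized version, Theorem 2.6. They violate the Fréchet condition $(\mathcal S_3^+)$ under which his Theorem 2.11 is stated; Remark 2.1 explains why. We make no claim about the error-in-operator model with Gaussian priors or about frequentist coverage.

### Organization of the paper

Section 2 introduces the conditions and proves the upper bounds. Section 3 constructs the examples and derives the critical dimensions. Appendix A contains two variance bounds.

## 2 Gaussian approximation of the marginal

This section bounds the distance from the marginal to a Gaussian law. As in Spokoiny (2023b), we condition on the nuisance variable. We then bound the variance of the conditional mode, which can be much smaller than its squared size. In this section and in the appendix, $C$ denotes absolute constants.

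### 2.1 Setup and conditions

Write $V=-f$ and $u=(x,a)\in\mathbb R\times\mathbb R^q$. After a shift and separate linear changes of $x$ and $a$, we have $V(0)=0$, $\nabla V(0)=0$, and
$$
\nabla^2V(0)[u,u]=\|u\|_F^2:=(x-\langle\beta,a\rangle)^2+\|a\|^2 .
$$
We assume $\|\beta\|\le1$, which is the separability condition of Spokoiny (2023b) with $\rho=1/2$. *One-point orthogonality* means $\beta=0$.

Fix a symmetric $q\times q$ matrix $0<D\le I$. One may view $D^2$ as the part of the nuisance precision that does not come from a Gaussian prior. Define
$$
d=1+\operatorname{tr}D^2,\qquad r=4\sqrt d,\qquad \|u\|_D^2=(x-\langle\beta,a\rangle)^2+\|Da\|^2,
$$
$$
\Upsilon=\{u:\ |x-\langle\beta,a\rangle|\le r,\ \|Da\|\le r\}.
$$
For $D=I$, the effective dimension $d$ is the ordinary one. On $\Upsilon$ we have $\|u\|_D^2\le32d$. The Laplace approximation $\Gamma\propto e^{-\|u\|_F^2/2}$ satisfies $\Gamma(\Upsilon)\ge1-e^{-d}$ by Gaussian concentration.

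Let $P$ be the law on $\Upsilon$ with density proportional to $e^{-V}$, and let $U=(X,A)\sim P$. Put
$$
\tau=n^{-1/2},\qquad \omega=\sqrt{d/n},\qquad \varepsilon_k=d\,\omega^k .
$$
Thus $\varepsilon_k\ll1$ means $d\ll n^{k/(k+2)}$.

The function $V$ is assumed to be $C^4$. The following conditions refer to all $u\in\Upsilon$ and all vectors $p,p',p''$.

- **(H1)** $|\nabla^3V(u)[u,u,u]|\le\tau\|u\|_D^3$, $\ \partial_x^2V\ge1/2$, and $|\partial_x^3V|\le\tau$.
- **(H2)** $\beta=0$, $\ |\nabla^2\partial_xV(u)[u,u]|\le\tau\|u\|_D^2$, and $|\nabla\partial_x^2V(u)[u]|\le\tau\|u\|_D$.
- **(H3)** $|\nabla^2\partial_xV(u)[p,p']|\le\tau\|p\|_D\|p'\|_D$.
- **(H4)** $|\nabla^3\partial_xV(u)[p,p',p'']|\le\tau^2\|p\|_D\|p'\|_D\|p''\|_D$.

Let $\mathcal F_k$ be the class of functions satisfying the first $k$ conditions. Let $\mathcal F_k^{\rm c}$ consist of those that are convex on $\Upsilon$.

In the notation of Spokoiny (2023b), (H1) combines the derivative bound of $(\mathcal S_3)$ at the mode with the conditional assumptions $(\mathcal C_a)$ and $(\mathcal S_{3|a})$. Condition (H2) consists of one-point orthogonality and the derivative bounds of $(\mathcal S_{3,a}^+)$. His Appendix A.4 uses these to control the conditional mode and variance. Orthogonality can always be arranged by a linear transform, but that transform changes the target score.

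### 2.2 Full dimensional bound

The first statement is a localized form of the bound in Spokoiny (2023a).

**Proposition 2.1.** *Let $V\in\mathcal F_1$ and $H=1+72\varepsilon_1$. Then*
$$
\frac{dP}{d\Gamma}\le e^{H},\qquad \operatorname{TV}(P,\Gamma)\le72\varepsilon_1+e^{-d},\qquad \operatorname{Var}X\le C(1+\varepsilon_1).
$$

*Proof.* Taylor's formula along a ray gives, on $\Upsilon$,
$$
\bigl|V(u)-\|u\|_F^2/2\bigr|\le\tau\|u\|_D^3/6\le36\varepsilon_1. \tag{2.1}
$$
Hence $dP/d\Gamma\le M:=e^{72\varepsilon_1}/(1-e^{-d})\le e^H$. Also $\operatorname{TV}(P,\Gamma)\le1-1/M$, which gives the second bound. In the coordinates $(x-\langle\beta,a\rangle,a)$, the law $\Gamma$ is standard normal and $x$ is $\sqrt2$-Lipschitz. Lemma A.1 gives the last bound. ∎

### 2.3 Approximation by one Gaussian law

Let $x_a$ be the minimizer of $V(\cdot,a)$.

**Theorem 2.2.** *Let $\omega\le1/12$. Suppose that $V\in\mathcal F_k$ with $k\in\{2,3\}$, or that $k=4$ and $V\in\mathcal F_4^{\rm c}$. Then*
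$$
\operatorname{TV}\bigl(\operatorname{Law}(X),\mathcal N(\mathbb Ex_A,1)\bigr)\le C(\varepsilon_k+\omega+e^{-d}),\qquad \operatorname{Var}X\le C(1+\varepsilon_k). \tag{2.2}
$$
*Moreover, $|\mathbb Ex_A|\le16\sqrt{\varepsilon_2}$.*

*Proof.* Put $R(u)=\partial_xV(u)-x$. Since $\beta=0$, we have $R(0)=0$ and $\nabla R(0)=0$. Integrating (H2) along rays gives
$$
|R|\le16\tau d=16\sqrt{\varepsilon_2}\le r/3,\qquad |\partial_xR|\le6\omega\le1/2. \tag{2.3}
$$
Hence $x_a$ is the unique solution of $x=-R(x,a)$, and $|x_a|\le16\sqrt{\varepsilon_2}\le r/3$. For $|x|\le r$, (2.3) also gives
$$
\Bigl|e^{-V(x,a)+V(x_a,a)}-e^{-(x-x_a)^2/2}\Bigr|\le3\omega(x-x_a)^2e^{-(x-x_a)^2/4}.
$$
So the law of $X$ given $A=a$ is within $C(\omega+e^{-d})$ of $\mathcal N(x_a,1)$ in total variation. The bounds $1/2\le\partial_x^2V\le3/2$ give $\mathbb E(X-x_A)^2\le C$.

Let $\varphi$ be the standard normal density. Expanding around $\mathbb Ex_A$ cancels the linear term, so
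$$
\|\mathbb E\varphi(\cdot-x_A)-\varphi(\cdot-\mathbb Ex_A)\|_{L^1}\le\tfrac12\|\varphi''\|_{L^1}\operatorname{Var}x_A .
$$
Further, $|x_A+R(U)|\le6\omega|X-x_A|$, and therefore $\operatorname{Var}x_A\le2\operatorname{Var}R(U)+C\omega^2$. Both bounds in (2.2) now follow from
$$
\operatorname{Var}R(U)\le C(\varepsilon_k+\omega^2). \tag{2.4}
$$

For $k=2$, this is immediate from (2.3).

For $k=3$, condition (H3) gives $\|\nabla R(u)\|\le\tau\|u\|_D\le6\omega$ on the convex set $\Upsilon$. By Proposition 2.1 and Lemma A.1, $\operatorname{Var}R(U)\le C\omega^2H$. This proves (2.4), because $\omega^2\varepsilon_1=\varepsilon_3$.

For $k=4$, write $R(u)=\frac12\langle Bu,u\rangle+R_3(u)$ with $B=\nabla^2R(0)$. Applying (H3) to an orthonormal eigenbasis of $B$ bounds its operator and nuclear norms:
$$
\|B\|\le\tau,\qquad \|B\|_1\le\tau d .
$$
By (H4), $\|\nabla R_3(u)\|\le\tau^2\|u\|_D^2/2\le16\omega^2$. The law $P$ is log-concave, so Lemmas A.1 and A.2 yield
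$$
\operatorname{Var}R(U)\le C(\tau^2d+\tau^2H^2+\omega^4H).
$$
Finally, $\tau^2d=\omega^2$, $\ \tau^2\varepsilon_1^2=\varepsilon_4$, and $\omega^4\varepsilon_1=\omega\varepsilon_4$. ∎

**Remark 2.1.** Let $V\in\mathcal F_1$, $\beta=0$ and $\omega\le1/12$. Suppose also that the Fréchet condition $(\mathcal S_3^+)$ holds on $\Upsilon$:
$$
|\nabla^3V(u)[u,p,p]|\le\tau\|u\|_D\|p\|_D^2 .
$$
Then (H2) follows by polarization, and $\|\nabla^2V-I\|\le6\omega\le1/2$. In particular, $\|\nabla R\|\le6\omega$. The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}R(U)\le2\mathbb E\|\nabla R(U)\|^2\le72\omega^2$. So (2.2) holds without the term $\varepsilon_k$. Under this condition, the scalar marginal is nearly Gaussian for all $1\ll d\ll n$, and only its center can move.

## 3 Non-Gaussian marginals

This section shows that the thresholds of Section 2 are sharp. We take $D=I$, so $d=q+1$ and $\|\cdot\|_D=\|\cdot\|_F$. All limits are as $n\to\infty$, with $d=d_n$ and $d/n\to0$. The symbol $\gamma$ denotes an independent standard normal variable.

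**Theorem 3.1.** *Fix $k\in\{1,2,3,4\}$ and a real random variable $Y$ with a density. Let $s=s_n\ge1$ satisfy $s^2/\varepsilon_k\to0$. Then, for all large $n$, there are functions $V_n$ such that*
$$
\operatorname{TV}\bigl(\operatorname{Law}(X),\operatorname{Law}(sY+\gamma)\bigr)\to0 \tag{3.1}
$$
*in each of the following cases.*

1. *If $Y$ is log-concave, one can take $V_n\in\mathcal F_k^{\rm c}$.*
2. *If $k\in\{1,2\}$, one can take $V_n\in\mathcal F_k$ for any $Y$.*
3. *If $k=3$, one can take $V_n\in\mathcal F_4\subset\mathcal F_3$ for any $Y$.*

*Each $V_n$ is infinitely differentiable and quadratic in $x$. The marginal of its Laplace approximation tends to $\mathcal N(0,1)$.*

The proof occupies Sections 3.1–3.5. Each example agrees with a polynomial near the mode and with another function on the region that carries the posterior mass.

### 3.1 A flat nuisance direction

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$.

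It suffices to treat $Y$ with density proportional to $e^{-g}\mathbf 1_{[-1,1]}$, where $g\in C_c^\infty(\mathbb R)$ and, in case 1, $g$ is convex on $[-2,2]$. To see this, convolve the given density with a narrow Gaussian and restrict it to a long interval $[-L,L]$. Both steps preserve log-concavity and change the law arbitrarily little in total variation. Then divide the variable by $L$, multiply its potential by $\zeta$, and replace $s$ by $Ls$. Passing from $Y$ to $sY+\gamma$ does not increase total variation, so a diagonal argument completes the reduction. From now on, constants may depend on $g$.

Define
$$
\kappa=(s^2/\varepsilon_k)^{1/4},\qquad \sigma^2=\kappa\varepsilon_1,\qquad \lambda=s/\sigma=\kappa^{3/2}\omega^{(k-1)/2}. \tag{3.2}
$$
Then $\kappa\to0$, $\lambda\to0$, and $\sigma\ge1/\lambda\to\infty$. Also $\sigma^2=o(\varepsilon_1)$ and $\varepsilon_1=o(d)$.

Choose a smooth even $h$ with $h''=0$ on $[-1,1]$, $h''>0$ elsewhere, and $h(v)=v^2/2$ for $|v|\ge2$. It is obtained by integrating twice a suitable $h''$ with $\int_0^2h''=2$. Put
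$$
\psi(t)=\sigma^2h(t/\sigma)+g(t/\sigma),\qquad \phi_0(t)=\psi(t)-t^2/2 .
$$
For large $n$, we have $\psi''\ge1/2$ on $|t|\ge2\sigma$. In case 1, $\psi$ is convex everywhere.

Let $T$ have density proportional to $e^{-\psi}$. The density of $T/\sigma$ is proportional to $\exp\{-\sigma^2(h-h(0))-g\}$. By dominated convergence,
$$
T/\sigma\to Y\quad\text{in total variation}. \tag{3.3}
$$
Thus (3.1) holds whenever $X$ is within $o(1)$ of $\lambda T+\gamma$ in total variation.

### 3.2 Gluing two log-densities

Write $u=(y,z)$, where $z\in\mathbb R^m$ is a block of $m\ge d-3$ nuisance coordinates. Set
$$
\chi(z)=1-\zeta(8\|z\|^2/d)^2 .
$$
This function vanishes for $\|z\|^2\le d/4$ and equals $1$ for $\|z\|^2\ge d/2$. It satisfies
$$
\|\nabla\chi\|^2\le C(1-\chi)/d,\qquad \|\nabla^2\chi\|\le C/d. \tag{3.4}
$$
Cutoffs at scale $\sqrt d$ are familiar from lower bounds for numerical integration; see Hinrichs et al. (2014). Here the factor $1-\chi$ in (3.4) lets us preserve convexity.

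For a function $\phi$ that is smooth on $\{z\ne0\}$, define
$$
[\phi]=\max_{0\le j\le3}\ \sup_{u\in\Upsilon,\,z\ne0}\ \bigl|\nabla^j\phi(u)[u^{\otimes j}]\bigr| .
$$
The quantity inside is the $j$-th derivative of $\theta\mapsto\phi(\theta u)$ at $\theta=1$. This gives three rules.

- We have $[\phi_1\phi_2]\le8[\phi_1][\phi_2]$ and $[\chi]\le C$.
- For a coordinate $t$ and a fixed $G\in C_c^\infty(\mathbb R)$, we have $[G(t/\sigma)]\le C_G$.
- A monomial of degree $j\le4$ has $[\,\cdot\,]\le Cd^{j/2}$.

In particular, $[\phi_0]\le C\sigma^2$. Also $|\phi_0'|\le C\sigma$. Since $\|u\|_F\ge\sqrt d/2$ on the support of $\chi$,
$$
\bigl|\nabla^j(\chi\phi)(u)[u^{\otimes j}]\bigr|\le C[\phi]\,d^{-j/2}\|u\|_F^j,\qquad j\le3,\quad u\in\Upsilon. \tag{3.5}
$$

**Lemma 3.2.** *Let $V=V_0+\chi\phi$, where $V_0$ is a polynomial normalized as in Section 2.1 and $[\phi]=o(\varepsilon_1)$. The following hold for large $n$.*

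*(a) If $\|\nabla^3V_0\|=o(\tau)$ on $\Upsilon$, then $V$ satisfies the first inequality of (H1).*

*(b) Suppose that $Q\propto e^{-V_0-\phi}$ is a probability law on $\mathbb R^d$, that $Q(\Upsilon)\to1$, and that $\|z\|^2$ is chi-square with $m$ degrees of freedom under $Q$. Then $\operatorname{TV}(P,Q)\to0$.*

*(c) Suppose that $\phi$ and $V_0-\|z\|^2/2$ depend only on $y$. Suppose also that, on $\Upsilon$,*
$$
\|\nabla\phi\|^2=o(d),\qquad \nabla^2V_0\ge I/2,\qquad \nabla^2(V_0+\phi)\ge0 .
$$
*Then $V$ is convex on $\Upsilon$.*

*Proof.* Near the origin $V=V_0$, so $V$ has the same normalization. Part (a) follows from (3.5), because $\varepsilon_1d^{-3/2}=\tau$.

For (b), the density $dP/dQ$ is proportional to $W=e^{(1-\chi)\phi}\mathbf 1_\Upsilon$. The chi-square lower tail bound gives, for some $c>0$,
$$
\mathbb E_Q|W-1|\le Q(\Upsilon^c)+e^{[\phi]}Q(\|z\|^2\le d/2)\le o(1)+e^{o(d)-cd}\to0 .
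$$

For (c), take a direction $p=(p_y,p_z)$. Then
$$
\begin{aligned}
\nabla^2V[p,p]={}&(1-\chi)\nabla_y^2V_0[p_y,p_y]+\chi\nabla_y^2(V_0+\phi)[p_y,p_y]\\
&+\|p_z\|^2+\phi\,\nabla^2\chi[p_z,p_z]+2\langle\nabla_y\phi,p_y\rangle\langle\nabla\chi,p_z\rangle .
\end{aligned}
$$
By (3.4), this is at least
$$
\tfrac12(1-\chi)\|p_y\|^2+(1-o(1))\|p_z\|^2-o(1)\sqrt{1-\chi}\,\|p_y\|\|p_z\|\ge0 .
$$
∎

### 3.3 One flat direction: $k=1,2,3$

Write $a=(t,z)$.

**The case $k=1$.** Take
$$
V_0=\tfrac12\{(x-\lambda t)^2+t^2+\|z\|^2\},\qquad \phi=\phi_0(t).
$$
Here $\|\beta\|=\lambda\to0$ and $\partial_x^2V=1$. Lemma 3.2(a) gives $V\in\mathcal F_1$. Under $Q$, the vector $z$ is standard normal and $X=\lambda T+\gamma$. Since $T=O_P(\sigma)$ and $\sigma^2=o(d)$, we have $Q(\Upsilon)\to1$. Lemma 3.2(b) now proves (3.1). If $\psi$ is convex, so is $V_0+\phi$, and Lemma 3.2(c) applies.

**The cases $k=2,3$.** Take
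$$
V_0=\tfrac12\|u\|^2,\qquad \phi=\phi_0(t)-x\mu(t)+\tfrac12\mu(t)^2,\qquad
\mu(t)=\begin{cases}\lambda t\,\zeta(t/\sigma),&k=2,\\ \lambda t,&k=3.\end{cases}
$$
Then $\beta=0$, $\ \partial_xV=x-\chi(z)\mu(t)$, and
$$
V_0+\phi=\tfrac12(x-\mu(t))^2+\psi(t)+\tfrac12\|z\|^2 .
$$

For $k=2$, (3.2) gives $s=\kappa^2\tau d$ and $s\sqrt d=\kappa\sigma^2$. We have $[\mu]\le Cs$ and $|\mu^{(j)}|\le Cs\sigma^{-j}$ for $j\le2$. Hence $[\phi]\le C\sigma^2$ and $\|\nabla\phi\|\le C\sigma$ on $\Upsilon$. By (3.5),
$$
|\nabla^2(\chi\mu)(u)[u,u]|\le C(s/d)\|u\|^2=o(\tau)\|u\|^2 .
$$
Together with $\partial_x^2V=1$ and Lemma 3.2(a), this gives $V\in\mathcal F_2$.

For $k=3$, we have $\lambda=o(\omega)$. Hence $[\phi]\le C(\sigma^2+\lambda d)=o(\varepsilon_1)$ and $\|\nabla\phi\|\le C(\sigma+\lambda\sqrt d)=o(\sqrt d)$. By (3.4), $\|\nabla^2(\chi\mu)\|\le C\lambda/\sqrt d=o(\tau)$ on $\Upsilon$. So $V\in\mathcal F_3$.

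In both cases, $X=\mu(T)+\gamma$ under $Q$, and $\mu(T)=\lambda T$ with probability tending to one. Again $Q(\Upsilon)\to1$, and Lemma 3.2(b) gives (3.1).

For convexity in case 1, the second derivative of $V_0+\phi$ in the direction $(p_x,p_t,0)$ is
$$
(p_x-\mu'p_t)^2+\{\psi''-(x-\mu)\mu''\}\,p_t^2 .
$$
If $k=3$ or $|t|\le2\sigma$, then $\mu''=0$ and $\psi''\ge0$. Otherwise $\psi''\ge1/2$, while
$$
|(x-\mu)\mu''|\le C\sqrt d\,s/\sigma^2=C\kappa\to0 .
$$
So Lemma 3.2(c) applies. This proves case 1 for $k\le3$, and case 2.

### 3.4 A polynomial score with concavity: $k=4$

The previous score contains the cutoff $\chi$ and need not satisfy (H4). We now use a bilinear term $\alpha tw$ in the score. We flatten the direction $t$ and move the mass in the direction $w$ to distance $\sigma$. A quartic term restores convexity.

Write $a=(t,w,z)$ and put $\alpha=\lambda/\sigma$. By (3.2), $\alpha=\kappa\tau$. Let $h_1(v)=-v\zeta(v/K)$, with a fixed $K\ge1$ so large that $|h_1''|\le1/4$. Then
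$$
\rho(w)=w^2/2+\sigma^2h_1(w/\sigma)
$$
satisfies $\rho'(\sigma)=0$ and $3/4\le\rho''\le5/4$. With $\xi=x-\lambda t$ and $\eta=w-\sigma$, define
$$
\begin{aligned}
V_0&=\tfrac12\|u\|^2-\alpha xtw+\alpha^2t^2\xi^2,\\
\phi&=\phi_0(t)+\sigma^2h_1(w/\sigma)+t^2\bigl(\tfrac12\lambda^2+\alpha\lambda\eta+\alpha^2\eta^2\bigr).
\end{aligned}
$$
Expanding and using $\alpha\sigma=\lambda$ gives
$$
V_0+\phi=\tfrac12\xi^2+\rho(w)+\psi(t)+\tfrac12\|z\|^2+\Delta,\qquad \Delta=-\alpha t\xi\eta+\alpha^2t^2(\xi^2+\eta^2). \tag{3.6}
$$

**Smoothness.** We have $\nabla^2V_0(0)=I$. On $\Upsilon$,
$$
\|\nabla^3V_0\|\le C(\alpha+\alpha^2\sqrt d)=o(\tau),\qquad \|\nabla^4V_0\|\le C\alpha^2=o(\tau^2).
$$
In particular, $\nabla^2V_0\ge I/2$ there. Since $\lambda\le\omega$ and $\alpha\sqrt d\le\omega$, the polynomial part of $\phi$ has $[\,\cdot\,]\le C\omega^2d$ and gradient at most $C\omega^2\sqrt d$. Thus $[\phi]=o(\varepsilon_1)$ and $\|\nabla\phi\|^2=o(d)$.

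The function $\chi\phi$ does not involve $x$. So $\partial_xV=\partial_xV_0$ and $\partial_x^2V=1+2\alpha^2t^2$. With Lemma 3.2(a), this gives $V\in\mathcal F_4$.

**Convexity.** Use the affine coordinates $b=(\xi,\eta)$ and $t$, and a direction $(p,p_t)$ with $p=(p_1,p_2)$. The second derivative of $\Delta$ is
$$
-2\alpha\{tp_1p_2+p_t(\eta p_1+\xi p_2)\}+\alpha^2\{2\|b\|^2p_t^2+8tp_t\langle b,p\rangle+2t^2\|p\|^2\}.
$$
Put $v=\alpha\|b\||p_t|$. Since $\psi''\ge0$, the second derivative of (3.6) is at least
$$
(\tfrac34-\alpha|t|)\|p\|^2-(2+8\alpha|t|)\,v\|p\|+2v^2 .
$$
On $\Upsilon$ we have $\alpha|t|\le4\kappa\omega\to0$. So the discriminant tends uniformly to $4-6<0$, and the form is nonnegative. Lemma 3.2(c) gives $V\in\mathcal F_4^{\rm c}$.

**The marginal.** Let $Q_0$ be the law defined by (3.6) with $\Delta$ removed. Under $Q_0$, the variables $\xi,w,t,z$ are independent, $X=\lambda T+\gamma$, and $Q_0(\Upsilon)\to1$. The density of $b$ is at most $Ce^{-3\|b\|^2/8}$.

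Since $\alpha T=O_P(\lambda)$, we have $\Delta\to0$ in $Q_0$-probability. Moreover, on all of $\mathbb R^d$,
$$
\Delta\ge(\alpha^2t^2-\alpha|t|/2)\|b\|^2\ge-\|b\|^2/16 .
$$
So $e^{-\Delta}$ is bounded in $L^2(Q_0)$ and tends to $1$ in $L^1(Q_0)$. Hence $Q$ is well defined and $\operatorname{TV}(Q,Q_0)\to0$. The vector $z$ is still standard normal under $Q$. Lemma 3.2(b) gives (3.1) and completes case 1.

### 3.5 A quadratic score without concavity

Now $k=3$, so $\lambda=o(\omega)$. Without convexity, we can spread the mass along an angular coordinate.

Let $\ell=\lfloor(d-1)/2\rfloor$, and let $z=(z_1,z_2)\in\mathbb R^\ell\times\mathbb R^\ell$ be a block of $a$. Define
$$
t(z)=\sqrt\ell\,\frac{\|z_1\|^2-\|z_2\|^2}{\|z\|^2},\qquad
\mu(z)=\frac{\lambda(\|z_1\|^2-\|z_2\|^2)}{2\sqrt\ell}=\lambda\,t(z)\,\frac{\|z\|^2}{2\ell}.
$$
For standard normal $z$, the ratio $\|z_1\|^2/\|z\|^2$ is $\mathrm{Beta}(\ell/2,\ell/2)$ and independent of $\|z\|$. So $t(z)$ has density proportional to $e^{-\psi_0}$ on $(-\sqrt\ell,\sqrt\ell)$, where
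$$
\psi_0(t)=-(\ell/2-1)\log(1-t^2/\ell).
$$
For large $n$, we have $\psi_0(t)\ge t^2/4$ throughout, and $\psi_0(t)\le t^2$ for $|t|\le4\sigma$. Put $\psi_1=\psi-\sigma^2h(0)$ and take
$$
V_0=\tfrac12(x-\mu(z))^2+\tfrac12\|a\|^2,\qquad \phi=\zeta(t/\sigma)\{\psi_1(t)-\psi_0(t)\},\quad t=t(z).
$$

**Smoothness.** The function $\phi$ is constant along rays, so $[\phi]\le\sup|\phi|\le C\sigma^2$. Also $\|\nabla^2\mu\|=\lambda/\sqrt\ell=o(\tau)$, and hence $\|\nabla^3V_0\|=o(\tau)$ on $\Upsilon$. The score $\partial_xV=x-\mu(z)$ is a quadratic polynomial, and $\beta=0$. With Lemma 3.2(a), this gives $V\in\mathcal F_4$.

**The marginal.** The factor $e^{-\phi}$ depends only on the direction of $z$. So under $Q$, the variable $\|z\|^2$ is chi-square and independent of $t(z)$.

The potential of $t(z)$ under $Q$ equals $\psi_1$ on $|t|\le2\sigma$ and is at least $\min(\psi_0,\psi_1)$ elsewhere. The integrals of $e^{-\psi_0}$ and $e^{-\psi_1}$ over $|t|>2\sigma$ are $o(\sigma)$. The integral of $e^{-\psi_1}$ over $|t|\le2\sigma$ is of order $\sigma$. By (3.3), $t(z)/\sigma\to Y$ in total variation.

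Under $Q$,
$$
X=s\,S\,t(z)/\sigma+\gamma,\qquad S=\|z\|^2/(2\ell).
$$
Here $S\to1$ in probability, and $S$ is independent of $t(z)$. Dilations act continuously on $L^1(\mathbb R)$, so $S\,t(z)/\sigma\to Y$ in total variation. Finally, $s=o(\sqrt d)$ gives $Q(\Upsilon)\to1$. Lemma 3.2(b) proves case 3, and Theorem 3.1 follows. ∎

**Remark 3.1.** In Sections 3.4 and 3.5, $-V_0$ is a polynomial log-likelihood with small derivatives in operator norm, and $e^{-\chi\phi}$ is a prior on the nuisance variable alone. In Section 3.5 the interaction $x\mu(z)$ is of Neyman–Scott type: $z_1$ and $z_2$ are Gaussian mean vectors with precisions $1\mp\lambda x/\sqrt\ell$.

**Remark 3.2.** The convex examples do not rely on the restriction to $\Upsilon$. Extend $V$ to $\mathbb R^d$ as the supremum of its tangent planes at points of $\Upsilon$. For $\omega\le1/20$, (2.1) gives $0.45\|u\|_F^2\le V\le0.55\|u\|_F^2$ on $\Upsilon$. For $\|u\|_F\ge r$, convexity then yields
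$$
V(u)\ge0.45\,r\|u\|_F\ge3.2\,d+\sqrt d\,\|u\|_F .
$$
Let $v_d$ be the volume of the unit ball. The integral of $e^{-V}$ outside $\Upsilon$ is at most $e^{-3.2d}v_d\,d!\,d^{-d/2}$. The integral over $\|u\|_F\le\sqrt d$ is at least $e^{-0.55d}v_d\,d^{d/2}$. So the extended log-concave posterior puts mass at most $e^{-2d}$ outside $\Upsilon$, and (3.1) holds for it as well.

### 3.6 Critical dimension

A *limit law* of a class is a nondegenerate weak limit of $(X_n-b_n)/c_n$, where $X_n$ is the target under some $V_n$ in the class, $b_n\in\mathbb R$, and $c_n>0$.

**Corollary 3.3.** *Let $D=I$, $d\to\infty$, $d/n\to0$, and $k\in\{1,2,3,4\}$. Put $\varepsilon=\varepsilon_k$ for the class $\mathcal F_k^{\rm c}$ and $\varepsilon=\varepsilon_{\min(k,3)}$ for the class $\mathcal F_k$.*

1. *If $\varepsilon\to0$, the total variation distance from the marginal to the Gaussian family tends to zero uniformly over the class. All limit laws are Gaussian.*
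2. *If $\varepsilon\to\infty$, the limit laws of $\mathcal F_k^{\rm c}$ are exactly the nondegenerate log-concave laws. Those of $\mathcal F_k$ are all nondegenerate laws on $\mathbb R$.*
3. *If $\varepsilon\to\infty$, the supremum of $\operatorname{Var}X$ over the class is of exact order $\varepsilon$.*

*Proof.* Statement 1 and the upper bound in statement 3 follow from Proposition 2.1, Theorem 2.2, and $\mathcal F_4\subset\mathcal F_3$.

For statement 2, apply Theorem 3.1 with $s=\varepsilon^{1/4}$. Then $X/s\to Y$ weakly. Every nondegenerate log-concave law on $\mathbb R$ has a density, so all these laws occur for $\mathcal F_k^{\rm c}$. No others occur, because log-concavity is preserved by marginalization (Prékopa, 1973) and by weak limits. For $\mathcal F_k$, laws with densities are weakly dense, and a diagonal argument gives the remaining laws.

For statement 3, let $v_n$ be the supremum, and suppose that $v_n/\varepsilon\to0$ along a subsequence. Apply Theorem 3.1 along it with $s^2=\sqrt{(1+v_n)\varepsilon}$ and a uniform $Y$. Then $X/s\to Y$ weakly, while $\operatorname{Var}(X/s)\le v_n/s^2\to0$. This is a contradiction. ∎

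The condition $\varepsilon_k\asymp1$ means $d\asymp n^{k/(k+2)}$, which gives the table in the introduction.

Multimodality needs no rescaling. Take $s=1$ in Theorem 3.1, and let $Y$ concentrate near several well separated points. The marginal then converges in total variation to a multimodal Gaussian mixture, while its Laplace approximation tends to $\mathcal N(0,1)$. This happens in $\mathcal F_2$ throughout $n^{1/2}\ll d\ll n$, and with a quadratic target score throughout $n^{3/5}\ll d\ll n$. The joint posterior still has a single mode on $\Upsilon$, because (H1) makes $V$ strictly convex along every ray from the origin when $\omega<1/6$.

## Appendix A. Variance bounds under Gaussian domination

Throughout this appendix, $U$ is a random vector whose law has density at most $e^H$, with $H\ge1$, relative to the standard Gaussian law $\Gamma$.

### A.1 Lipschitz functions

The first bound is a standard transfer of concentration; see Barthe and Milman (2013) for this technique.

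**Lemma A.1.** *If $G$ is $L$-Lipschitz on the support of $U$, then $\operatorname{Var}G(U)\le CL^2H$.*

*Proof.* Extend $G$ to the whole space with the same Lipschitz constant. Gaussian concentration gives
$$
\mathbb P\bigl(|G(U)-\mathbb E_\Gamma G|>Lt\bigr)\le\min\bigl(1,\,2e^{H-t^2/2}\bigr).
$$
Integrate against $2t\,dt$. ∎

### A.2 Quadratic forms

We use the thin-shell theorem of Klartag and Lehec (2025, Theorem 1.1). It states that a log-concave vector $Z\in\mathbb R^N$ with zero mean and identity covariance satisfies
$$
\operatorname{Var}\|Z\|^2\le CN. \tag{A.1}
$$
Letwin extended this bound to general quadratic forms; see the account in Brazitikos and Milman (2026). Only (A.1) is needed here.

**Lemma A.2.** *If $U$ is also log-concave, then every symmetric matrix $B$ satisfies*
$$
\operatorname{Var}\langle BU,U\rangle\le C\bigl(\|B\|\,\|B\|_1+\|B\|^2H^2\bigr).
$$

*Proof.* After splitting $B$ into its positive and negative parts and scaling, we may assume $0\le B\le I$. For any matrix $0\le K\le I$, Jensen's inequality gives
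$$
\mathbb E\langle KU,U\rangle\le4\log\mathbb Ee^{\langle KU,U\rangle/4}\le4H-2\log\det(I-K/2)\le4H+2\operatorname{tr}K. \tag{A.2}
$$
Let $\bar u$ and $\Sigma$ be the mean and covariance of $U$. Apply (A.2) to the projection on $\bar u$ and to the projection on the first $j$ eigenvectors of $\Sigma$. With the eigenvalues in decreasing order, this gives
$$
\|\bar u\|^2\le6H,\qquad \lambda_j(\Sigma)\le2+4H/j. \tag{A.3}
$$

Write $U=\bar u+\Sigma^{1/2}Z$ and $M=\Sigma^{1/2}B\Sigma^{1/2}$. Then
$$
\langle BU,U\rangle=\langle B\bar u,\bar u\rangle+2\langle\Sigma^{1/2}B\bar u,Z\rangle+\langle MZ,Z\rangle .
$$
By (A.3), the linear term has standard deviation at most $12H$.

Let $\Pi_\theta$ be the spectral projection of $M$ for $(\theta,\infty)$, and let $N(\theta)$ be its rank. Then $M=\int_0^\infty\Pi_\theta\,d\theta$. The vector $\Pi_\theta Z$ is isotropic and log-concave in the range of $\Pi_\theta$. By Minkowski's inequality and (A.1),
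$$
\sqrt{\operatorname{Var}\langle MZ,Z\rangle}\le C\int_0^\infty\sqrt{N(\theta)}\,d\theta .
$$
Since $M\le\Sigma$, (A.3) gives $N(\theta)\le8H/\theta$ for $\theta\ge4$, and $N(\theta)=0$ for $\theta>8H$. By (A.2) with $K=B$,
$$
\int_0^\infty N(\theta)\,d\theta=\operatorname{tr}M\le4H+2\operatorname{tr}B .
$$
Using Cauchy–Schwarz on $[0,4]$ and the pointwise bound on $[4,8H]$, we obtain
$$
\int_0^\infty\sqrt{N(\theta)}\,d\theta\le2\sqrt{4H+2\operatorname{tr}B}+16H .
$$
Adding the bound for the linear term proves the lemma. ∎
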